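# Optimal Cost Exponents for Estimating Marginal Densities of Solutions to Uniformly Elliptic Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cost of approximating, with accuracy $\gamma$ in $L_2$ on a cube, the joint density of $k$ components of the solution to a $d$-dimensional stochastic differential equation (SDE). The equation is uniformly elliptic. Its coefficients are bounded, have $r\ge1$ bounded derivatives in space and $\varrho\ge1$ in time, and are accessible through their values. The initial distribution has all moments, can be sampled, and has a computable characteristic function. For every $\varepsilon>0$, we construct a Legendre projection estimate that uses $O(\gamma^{-\kappa-\varepsilon})$ operations on real numbers on average, with an explicit exponent $\kappa$. We prove that every randomized algorithm needs at least a constant times $\gamma^{-\kappa}$ evaluations of the coefficients. For one-dimensional marginals, $\kappa<2$ in every dimension, whereas conditional optimization of the usual projection estimate gives an exponent above $2$. The optimal deterministic exponent is also found.

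**Keywords:** stochastic differential equations; marginal probability density; projection estimate; parametrix; multilevel Monte Carlo method; lower bounds

**MSC:** 65C30; 65C05; 65Y20; 62G07

## 1. Introduction

In filtering, prediction and kinetic modeling, one often needs the distribution of a few coordinates of a large stochastic system. Solving the Fokker–Planck–Kolmogorov equation becomes expensive as the dimension grows. Simulation of paths is less sensitive to the dimension, but converges slowly. It is natural to ask for the least cost over all methods.

We consider the Itô SDE
$$dX(t)=G(t,X(t))\,dt+\sigma(t,X(t))\,dW(t),\quad t\in[0,1];\qquad X(0)=X_0, \tag{1}$$
where $X(t)\in\mathbb R^d$, $W$ is a standard Wiener process of dimension $n_w\ge d$, and $X_0$ is independent of $W$ and has distribution $\mu$. Put $B=\sigma\sigma^{T}$. We wish to approximate the density $p$ of the first $k$ components of $X(1)$, where $1\le k\le d$, on the cube $\mathcal K=[a,b]^k$.

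Following Chentsov [2], Averina [1] estimated the Legendre coefficients of $p$ for $k=1$ by sample means. Her main theorem balances the sample size, the time step and the expansion length, and leads to a cost exponent above $2$. Averina and Rybakov [3] refined the analysis for exact samples. Multilevel methods for densities were developed in [4,5]. Unbiased estimators go back to Wagner [6], and those based on the parametrix [7–9] attain the cost $\gamma^{-2}$ for a value of the density. For expectations of smooth functions, regression gives the cost $\gamma^{-2+\delta}$ with $\delta<1/4$ [10].

The closest complexity results known to us are those of Petras and Ritter [11]. They used the parametrix to relate parabolic problems with variable drift to integration and approximation. Quadrature formulas for marginal distributions are studied in [12].

This article treats the density as a whole function, with both the drift and the diffusion variable. The coefficients are bounded, uniformly elliptic, and have $r$ bounded derivatives in space and $\varrho$ in time; $\varrho=\infty$ stands for autonomous equations. The assumptions on $\mu$ and the cost model are given in Section 2. We prove that the optimal cost exponent is
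$$\boxed{\ \kappa=\max\Big\{\frac kr,\ \frac{2d_*}{2r+d_*-k},\ \frac{2D}{2r+D}\Big\},\qquad D=d+\frac r\varrho,\quad d_*=\max\{d,D-2\}.\ } \tag{2}$$
For deterministic algorithms, the optimal exponent is $D/r$.

The third term in (2) is the exponent of randomized integration. The first two arise because oscillations of the diffusion matrix just before the final time pass into the density without being smoothed. They can make the density strictly harder to compute than an integral.

For autonomous equations, (2) coincides with the exponent of parametric integration found by Heinrich and Sindambiwe [13], whose multilevel interpolation we use. We also use the classical separation of the main part, the randomized parametrix of [7–9], and Bakhvalov's averaging argument [14]. The additional ingredients are:

- parametrix weights that depend smoothly on the terminal point and on the coefficients;
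- an approximation of the equation that is refined toward the final time and is solved at nearly linear cost;
- lower bounds that account for the terminal time layer.

## 2. Numerical Methods for SDEs and Their Computational Cost

Fix $K\ge2$, an integer $r\ge1$, and $\varrho\in\{1,2,\dots\}\cup\{\infty\}$.

**Definition 1.** The class $\mathcal F_{r,\varrho}$ consists of the equations (1) with $B\ge K^{-1}I$ for which the following holds. The entries of $G$ and $\sigma$, their $x$-derivatives up to order $r$, and their $t$-derivatives up to order $\varrho$ are continuous and bounded by $K$. For $\varrho=\infty$, the coefficients are required not to depend on $t$.

**Definition 2.** An algorithm may evaluate $G$ and $\sigma$ at adaptively and randomly chosen points. It has *accuracy* $\gamma$ if its output $\bar p$ satisfies $\mathrm E\|p-\bar p\|_{L_2(\mathcal K)}\le\gamma$ for every equation in the class. Its *cost* is the supremum over the class of the expected number of operations. Each evaluation of a coefficient, arithmetic operation on reals, comparison, rounding, memory access, uniform random number, and value of an elementary function or of $\Gamma$ counts as one operation.

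The distribution $\mu$ is fixed. For the upper bounds, we assume:

**(I)** All moments of $\mu$ are finite. A sample from $\mu$ and a value of its characteristic function each have bounded cost.

Deterministic initial values and Gaussian distributions satisfy (I).

The result to be improved is the following.

**Theorem 1** ([1], Theorem 2). *Let $k=1$ and $p\in C^{r}[a,b]$. Let $m+1$ Legendre coefficients be estimated from $N$ paths of a scheme with step $h$ and weak order $q$. Balancing the bound $C_1m/N+C_2mh^{2q}+C_3m^{1-2r}$ for the squared error at the level $\gamma^2$ gives*
$$N\asymp\gamma^{-\frac{4r}{2r-1}},\qquad h\asymp\gamma^{\frac{2r}{q(2r-1)}},\qquad m\asymp\gamma^{-\frac2{2r-1}}.$$

Here $r$ is the smoothness of the density. The simulation alone costs $N/h\asymp\gamma^{-(4r+2r/q)/(2r-1)}$, and this exponent exceeds $2$ for all $r$ and $q$.

## 3. The Projection Estimate of Marginal Probability Densities

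Let $\psi_i$, $i\in\mathbb N_0^k$, be the tensor products of orthonormal Legendre polynomials on $\mathcal K$. We seek an estimate
$$\bar p_m=\sum_{|i|_\infty\le m}\bar a_i\psi_i .$$
We first solve an approximating equation deterministically, and then estimate the remainder statistically.

Fix $s\in(r-\frac12,r)$ and $\delta\in(0,1)$, and put $\alpha=(1-s/r)/2$ and $\vartheta=r/\varrho$. For a large integer $J$, set
$$h=2^{-J},\qquad N=h^{-d_*},\qquad L=\lceil Jd_*/k\rceil+1,\qquad \omega=\lceil N^\delta\rceil .$$
Positive constants $C$ and $\eta$ may depend on the class, $\mu$, $\mathcal K$, $s$ and $\delta$, but not on $J$ or on the particular equation. We write $g_A$ for the centered Gaussian density with covariance $A$, and $g_t=g_{tI}$.

**The approximating equation.** Put $t_j=1-4^{-j}$ for $0\le j\le J$, $t_{J+1}=1$, and $S_j=[t_{j-1},t_j]$. Define the space and time scales
$$h_j=\max\{h,(4^{-j}/N)^{1/D}\},\qquad \theta_j=\min\{4^{-j},h_j^{\vartheta}\}.$$
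Since $d\le d_*\le D\le d_*+2$, we have $h_J=h_{J+1}=h$ and, for $1\le j\le J+1$,
$$h_j\le h_{j-1}\le 4h_j,\qquad h_j\le\min\{N^{-1/D},2^{1-j}\},\qquad 4^{-j}\theta_j^{-1}h_j^{-d}\le N. \tag{3}$$

Let $\mathcal Q_j^x$ perform tensor Lagrange interpolation of degree $r-1$ on cubes of side $h_j$, and join the polynomials by a $C^\infty$ partition of unity of scale $h_j$. Let $\mathcal Q_j^t$ do the same in time, with degree $\varrho-1$, scale $h_j^\vartheta$, and nodes in $[0,1]$. For $\varrho=\infty$, let $\mathcal Q^t_j$ be the identity. Put $\mathcal Q_j=\mathcal Q_j^t\mathcal Q_j^x$. For the pair $c=(B,G)$, define
$$\tilde c=(1-\chi_j)\mathcal Q_{j-1}c+\chi_j\mathcal Q_jc\quad\text{on }S_j .$$
Here $\chi_j(t)$ is a fixed smooth step function rescaled to $S_j$, equal to $0$ near its left end and to $1$ near its right end. A value of $\tilde c$ or $\nabla\tilde c$ costs $O(1)$ operations.

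These operators are local and reproduce polynomials. Moreover,
$$I-\mathcal Q_j=(I-\mathcal Q^x_j)+\mathcal Q^x_j(I-\mathcal Q^t_j)=(I-\mathcal Q^t_j)+\mathcal Q^t_j(I-\mathcal Q^x_j).$$
Taylor's formula therefore gives, on $S_j$,
$$|\partial_x^\beta(\tilde c-c)|\le Ch_j^{r-|\beta|}\quad(|\beta|\le r),\qquad |\partial_t(\tilde c-c)|\le C(4^jh_j^r+h_j^{r-\vartheta})\le C2^j, \tag{4}$$
$$|\partial_t^i\partial_x^\beta\tilde c|+|\partial_t^i\partial_x^\beta\nabla\tilde c|\le C_{i\beta}\,\theta_j^{-i}h_j^{-|\beta|}\quad\text{for all }i,\beta. \tag{5}$$

Call a pair $(B,G)$ *admissible* if $B$ is symmetric, $B\ge K_1^{-1}I$, and its $x$-derivatives of orders $0,\dots,r$ and its $\frac12$-Hölder constant in $t$ are bounded by $K_1$. On $S_j$ we have $2^j\le2(1-t)^{-1/2}$. Hence, by (4), both $c$ and $\tilde c$ are admissible for a fixed $K_1$ and all large $J$. Let $\tilde p$ be the marginal density corresponding to $\tilde c$.

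**The deterministic part.** Using a smooth cutoff of scale $\omega$, replace $\tilde c$ by its convex combination with $(I,0)$ that equals $\tilde c$ for $|x|_\infty\le\omega/4$ and $(I,0)$ for $|x|_\infty\ge\omega/3$. Extend the result from the centered cube of side $\omega$ to an $\omega$-periodic pair $(B^\circ,G^\circ)$. Ellipticity and (5) are preserved.

On this torus, let $\|\cdot\|$ and $\|\cdot\|_{\pm1}$ denote the norms of $L_2$ and $H^{\pm1}$. Put
$$\Phi u=\tfrac12B^\circ\nabla u+(\tfrac12\operatorname{div}B^\circ-G^\circ)u,\qquad \mathcal Au=-\operatorname{div}\Phi u+\lambda_0u .$$
The density multiplied by $e^{-\lambda_0t}$ satisfies $u'+\mathcal Au=0$. For a sufficiently large constant $\lambda_0$, pointwise estimates of the integrand $\Phi u\cdot\nabla v+\lambda_0uv$ give constants $0<A_0<A_1$ with
$$\langle\mathcal Av,v\rangle\ge A_0\|v\|_1^2,\qquad\|\mathcal Av\|_{-1}\le A_1\|v\|_1. \tag{6}$$

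Let $V_j$ be the space of real trigonometric polynomials with indices $|n|_\infty\le\lceil\omega^3/h_j\rceil$. Let $\Pi_j$ be the orthogonal projection onto $V_j$, and $\mathcal I_j$ the interpolation on the uniform grid with $\dim V_j$ points. For $v\in V_j$, set
$$\mathcal A_jv=-\operatorname{div}\mathcal I_j\Phi v+\lambda_0v .$$
The grid quadrature is exact on products of two elements of $V_j$. The same pointwise estimates therefore prove (6) for $\mathcal A_j$ on $V_j$.

**Algorithm 1** approximates $\tilde p$. Its constants $M_0$ and $n_0$ are chosen in Lemma 2.

1. From the characteristic function of $\mu$, compute the Fourier sum $u_0$ of the periodized $\mu$ over $|n|_\infty\le\omega^2/h_1$. Set $U(N^{-M_0})=u_0$.
2. Advance from $t\in S_j$ by the step $\min\{t,\theta_j\}/\omega$, shortened if necessary to end at $t_j$. On each step, $U$ is the $V_j$-valued polynomial of degree $n_0$ that continues the preceding value and satisfies $U'+\mathcal A_jU=0$ at the $n_0$ Gauss nodes.
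3. Solve these equations by $O(\log N)$ iterations, starting from the constant polynomial and keeping the initial value. Each iteration imposes, at the nodes,
$$U_{\rm new}'+\mathcal DU_{\rm new}=(\mathcal D-\mathcal A_j)U_{\rm old},\qquad\mathcal D=(A_1^2/A_0)(1-\Delta).$$
4. Return the integral $\hat p_0$ of $e^{\lambda_0}U(1)$ over the last $d-k$ variables.

**Random weights.** We use the classical parametrix formula ([15], Chapter 1; [16], Chapter 6). For bounded, uniformly Hölder continuous and uniformly elliptic coefficients, the transition density is the absolutely convergent series
$$P_c=\sum_{\nu\ge0}Z\otimes H^{\otimes\nu}. \tag{7}$$
Here $\otimes$ denotes integration over the intermediate time and state, and
$$Z(u,x;t,y)=g_{(t-u)B(t,y)}(y-x),\qquad H=\tfrac12\big(B(u,x)-B(t,y)\big):\nabla_x^2Z+G(u,x)\cdot\nabla_xZ .$$

A *random chain* on $[0,1]$ from $x$ is generated as follows.

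- Draw $\nu\ge0$ with probability $2^{-\nu-1}$.
- Draw $0=u_0<\dots<u_{\nu+1}=1$ so that the gaps $\tau_i=u_{i+1}-u_i$ have the Dirichlet distribution with parameters $(1,\alpha,\dots,\alpha)$.
- Draw independent vectors $\xi_i$ with density $g_\Lambda$, where $\Lambda$ is a large constant.
- Put $Y_0=x$, $Y_{i+1}=Y_i+\sqrt{\tau_i}\,\xi_i$, and $Y=Y_{\nu+1}$.

Regard $v\in[-1,1]^k$ as a vector in $\mathbb R^d$ by appending zeros. With $(B_i,G_i)=c(u_i,Y_i+u_iv)$ and $\zeta_i=\xi_i+\sqrt{\tau_i}\,v$, define
$$w_c(v)=\frac{2^{\nu+1}\Gamma(\alpha)^\nu}{\Gamma(1+\nu\alpha)}\,\frac{g_{B_1}(\zeta_0)}{g_\Lambda(\xi_0)}\prod_{i=1}^{\nu}\frac{\frac12(B_i-B_{i+1}):\nabla^2g_{B_{i+1}}(\zeta_i)-\sqrt{\tau_i}\,G_i\cdot\nabla g_{B_{i+1}}(\zeta_i)}{\tau_i^{\alpha}\,g_\Lambda(\xi_i)}. \tag{8}$$
For $v=0$, this is a variant of the weights in [8] and [9, Section 3.1]. The chain does not depend on $c$. The Dirichlet gaps can be generated from gamma variables by rejection, so the chain and one value of its weight have bounded expected cost.

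On an interval $S=[t',t'']\subset[0,1]$ of length $\tau$, apply this construction from $x/\sqrt\tau$ to the admissible pair $(B,\sqrt\tau\,G)(t'+\tau u,\sqrt\tau\,\cdot)$, and multiply the end point by $\sqrt\tau$. The increment of the chain then has density $g_{\Lambda\tau}$.

**The statistical correction.** For $j\le J$, start from $X_0$ and generate consecutive chains on $[0,t_{j-1}]$, $S_j$ and $[t_j,1]$, with weights $w^{(1)},w^{(2)},w^{(3)}$. For $j=1$, the first chain is omitted and $w^{(1)}=1$. For $j=J+1$, the third chain is omitted. Let $y$ consist of the first $k$ coordinates of the final point. For $|z-y|_\infty\le2^{-j}$, put
$$\Omega_j(z)=w_c^{(1)}(0)\,\big(w_c^{(2)}-w_{\tilde c}^{(2)}\big)(0)\;w_{\tilde c}^{(3)}\big(2^j(z-y)\big),\qquad j\le J,$$
$$\Omega_{J+1}(z)=w_c^{(1)}(0)\,\big(w_c^{(2)}-w_{\tilde c}^{(2)}\big)\big(2^J(z-y)\big).$$

Let $I_\ell$ be piecewise tensor interpolation of degree $r-1$, at a fixed pattern of interior nodes, on the half-open dyadic cubes of side $2^{-\ell}$ in $\mathbb R^k$. Put $T_{jj}=I_{j+1}$ and $T_{j\ell}=I_{\ell+1}-I_\ell$ for $\ell>j$. If $Q$ is the dyadic cube of side $2^{-\ell}$ containing $y$, define
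$$\Xi_{j\ell}=2^{k\ell}\,\mathbf 1_Q\,T_{j\ell}\Omega_j .$$
This piecewise polynomial is determined by $O(1)$ values of $\Omega_j$ in $Q$.

**Algorithm 2** computes the projection estimate.

1. Compute $\hat p_0$ by Algorithm 1.
2. For $1\le j\le J+1$ and $j\le\ell\le L$, compute the mean $\bar\Xi_{j\ell}$ of $\lceil N\rceil$ copies of $\Xi_{j\ell}$, all copies being independent. Put $\hat p=\hat p_0+\sum_{j,\ell}\bar\Xi_{j\ell}$.
3. Interpolate $\hat p$ on the tensor Chebyshev grid in $\mathcal K$ with $2^L$ nodes per axis. Return the Legendre coefficients $\bar a_i$ of the interpolant with $|i|_\infty\le\min\{m,2^L-1\}$. The other coefficients are zero.

**Remark 1.** For polynomials of degree $n$, multipoint evaluation and interpolation ([17], Chapter 10) and conversion to an orthogonal basis [18] take $O(n\log^2n)$ arithmetic operations. Step 3 applies these procedures along each axis, including for the evaluation of $\hat p_0$.

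## 4. The Error Analysis

For a difference $e$ of admissible pairs and an interval $S$ of length $\tau$, put
$$|e|_0=\sup_{S\times\mathbb R^d}|e|,\qquad |e|_r=\max_{|\beta|\le r}\tau^{|\beta|/2}\sup_{S\times\mathbb R^d}|\partial_x^\beta e| .$$
Norms of weights are taken with respect to $v\in[-1,1]^k$.

**Lemma 1.** *Let $\Lambda$ be sufficiently large, and let $c$ and $c+e$ be admissible. Then, for every realization of a chain on $S$,*
$$\|w_c\|_{C^s}\le C,\qquad\|w_{c+e}-w_c\|_{\infty}\le C|e|_0^{s/r},\qquad\|w_{c+e}-w_c\|_{C^s}\le C|e|_r^{s/r}. \tag{9}$$
*The function $\lambda\mapsto w_{c+\lambda e}(v)$ is holomorphic and bounded by $C$ in the disk $|\lambda|\,|e|_0^{s/r}\le\eta$. For bounded measurable $F$ and measurable $v:\mathbb R^d\to[-1,1]^k$,*
$$\mathrm E\big[w_c(v(Y))F(Y)\big]=\int P_c\big(t',x;t'',x'+\sqrt\tau\,v(x')\big)F(x')\,dx'. \tag{10}$$

**Proof.** By scaling, assume $S=[0,1]$. For symmetric $A$ in a small complex neighborhood of the admissible matrices, the derivatives of $g_A(\zeta)$ in $(A,\zeta)$ up to order $r+2$ are bounded by $Ce^{-\eta_0|\zeta|^2}$ for some $\eta_0>0$. We have $|\zeta_i|^2\ge|\xi_i|^2/2-k$. Take $\Lambda\ge2/\eta_0$. Then
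$$\big\|\nabla^ng_{B_{i+1}}(\zeta_i)/g_\Lambda(\xi_i)\big\|_{C^r}\le Ce^{-\eta_0|\xi_i|^2/4},\qquad n=0,1,2. \tag{11}$$
For small $\eta$, this remains true for $c+\lambda e$ when $|\lambda|\,|e|_r^{s/r}\le\eta$. When $|\lambda|\,|e|_0^{s/r}\le\eta$, it remains true in the supremum norm.

For $f=c$ or $f=e$, consider
$$f_i(v)=f(u_i,Y_i+u_iv)-f(u_{i+1},Y_{i+1}+u_{i+1}v).$$
We have $\|f_i\|_\infty\le C\sqrt{\tau_i}(1+|\xi_i|)$, $\|f_i\|_\infty\le2|f|_0$, and $\|f_i\|_{C^r}\le C|f|_r$. A geometric mean of the first two bounds, and the interpolation inequality $\|\cdot\|_{C^s}\le C\|\cdot\|_\infty^{1-s/r}\|\cdot\|_{C^r}^{s/r}$, give
$$\|f_i\|_\infty\le C\tau_i^\alpha(1+|\xi_i|)|f|_0^{s/r},\qquad\|f_i\|_{C^s}\le C\tau_i^\alpha(1+|\xi_i|)|f|_r^{s/r}.$$

Combine these bounds with (11) and $\sqrt{\tau_i}\le\tau_i^\alpha$. In either disk, each factor of (8) that depends on $v$ is bounded by $C$ in the corresponding norm. Both norms are algebra norms up to a constant, so
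$$\|w_{c+\lambda e}\|\le\sup_{\nu\ge0}\frac{C^{\nu+1}}{\Gamma(1+\nu\alpha)}<\infty .$$
Holomorphy is clear from (8). If the radius of the disk is at least $2$, Cauchy's formula gives the corresponding difference bound in (9). Otherwise that bound follows from the bounds for $w_c$ and $w_{c+e}$.

Finally, the density of $(u_1,\dots,u_\nu)$ is $\Gamma(1+\nu\alpha)\Gamma(\alpha)^{-\nu}\prod_{i\ge1}\tau_i^{\alpha-1}$. Multiplying (8) by the probability and density of the chain gives the integrand of the $\nu$th term of (7) at the points $Y_i+u_iv$. For a fixed end point, translate the intermediate variables, integrate, and sum over $\nu$. This proves (10). $\square$

In particular, take a single chain on $[0,1]$ from $X_0$. For any unit cube $Q\subset\mathbb R^k$, the marginal density of an admissible pair satisfies
$$p_c(z)=\mathrm E[\mathbf 1_Q(y)\,w_c(z-y)],\quad z\in Q;\qquad\text{hence}\quad\|p_c\|_{C^s(\mathbb R^k)}\le C. \tag{12}$$

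**Lemma 2.** *Under (I), the constants in Algorithm 1 can be chosen so that $\sup_{\mathcal K}|\hat p_0-\tilde p|\le CN^{-r}$ and the cost is at most $CN\omega^{3d+1}\log^4N$.*

**Proof.** We write $N^{O(1)}$ for powers whose exponents depend only on $d,r,\varrho$. A quantity is *negligible* if it is $O(N^{-M})$ for every $M$. Since $\omega\ge N^\delta$, integration by parts gives the following fact.

(F) If $1\le A\le N^{O(1)}$ and $\|\partial^\beta f\|\le C_\beta N^{O(1)}A^{|\beta|}$ for all $\beta$, then the Fourier coefficients of $f$ have a negligible sum $\sum_{|n|_\infty>\omega^2A}|n|^2|\hat f_n|$.

*Step 1: derivatives of solutions.* By (6), a solution of $v'+\mathcal Av=f$ on $[t',t'']$ satisfies
$$\sup\|v\|^2+\int\|v\|_1^2\,dt\le C\Big(\|v(t')\|^2+\int\|f\|_{-1}^2\,dt\Big). \tag{13}$$
The adjoint equation satisfies the same inequality in reversed time.

Let $u'+\mathcal Au=0$ with $u(0)=u_0$, the Fourier sum of Algorithm 1; note that $\|u_0\|\le CN^{O(1)}$. Let $-v'+\mathcal A^*v=0$, with $v(1)$ smooth and $\|v(1)\|\le1$. For $0<t\in S_j$ and $\theta=\min\{t,\theta_j\}$, we claim that
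$$\|\partial_x^\beta u(t)\|\le C_\beta N^{O(1)}(\omega/h_j)^{|\beta|},\qquad\|\partial_t^nu(t)\|\le C_nN^{O(1)}\theta^{-n},\qquad\|\partial_x^\beta v(0)\|\le C_\beta h_1^{-|\beta|}. \tag{14}$$

In the three cases, use the scaled derivatives $(h_j/\omega)\partial_x$ on $[0,t_j]$, $\theta\partial_t$ on $[t-\theta/2,t]$, and $h_1\partial_x$ on $S_1$. Argue by induction on their order. The sequences $h_j$ and $\theta_j$ are nonincreasing. Thus (5) and Leibniz's rule bound the $H^{-1}$ norm of each commutator with $\mathcal A$ or $\mathcal A^*$ by the $H^1$ norms of scaled derivatives of lower order.

The first claim now follows from (13) and Bernstein's inequality for $u_0$. For the other two, multiply by a time cutoff vanishing at the starting end of the interval, and use nested intervals as the order increases. The additional terms are bounded, up to constants, by
$$\theta^{-1}\|(\theta\partial_t)^nu\|_{-1}=\|(\theta\partial_t)^{n-1}(\mathcal Au)\|_{-1}\qquad\text{and}\qquad\|(h_1\partial_x)^\beta v\|,$$
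respectively. Both are controlled by $H^1$ norms of lower order, so (13) completes the induction.

*Step 2: initial data and periodization.* Let $p^\circ$ be the density at time $1$ of the diffusion on the torus started from $\mu$. By duality,
$$\langle e^{-\lambda_0}p^\circ-u(1),v(1)\rangle=\int\big(v(0)-\Pi v(0)\big)\,d\mu,$$
where $\Pi$ is the truncation defining $u_0$. By (14) and (F), $\|e^{-\lambda_0}p^\circ-u(1)\|$ is negligible.

The periodic diffusion and the diffusion with coefficients $\tilde c$ can be coupled to coincide until $|X|_\infty\ge\omega/4$. Their coefficients are bounded and $\mu$ has all moments. This event therefore has negligible probability, by the Burkholder and Markov inequalities. Hence the marginal of $e^{\lambda_0}u(1)$ differs negligibly from $\tilde p$ in $L_1(\mathcal K)$.

*Step 3: discretization.* On $S_j$,
$$(\Pi_ju)'+\mathcal A_j\Pi_ju=\operatorname{div}\big[(\Pi_j-\mathcal I_j)\Phi u+\mathcal I_j\Phi(u-\Pi_ju)\big].$$
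By (5), (14) and (F), both this defect and $u-\Pi_ju$ are negligible.

Consider a step $[t^-,t^+]$ with Gauss nodes $\hat t_i$ and weights $\varpi_i>0$. For a $V_j$-valued polynomial $E$ of degree $n_0$, exactness of the Gauss rule gives the usual stability identity
$$\|E(t^+)\|^2-\|E(t^-)\|^2=2\sum_i\varpi_i\langle E'(\hat t_i),E(\hat t_i)\rangle. \tag{15}$$
Together with (6), it shows that the collocation equations have a unique solution.

Let $\mathcal T$ be the Taylor polynomial of degree $n_0$ of $\Pi_ju$ at $t^-$. By (14), the norms of $\mathcal T-\Pi_ju$ and $\mathcal T'+\mathcal A_j\mathcal T$ on the step are at most $CN^{M_0+O(1)}\omega^{-n_0}$. Applying (15) and (6) to $U-\mathcal T$ shows that the error increases by at most a quantity of this form per step.

There are at most $CN^{O(1)}$ steps, $V_j\subset V_{j+1}$, and $\|u(N^{-M_0})-u_0\|\le CN^{O(1)-M_0}$. Therefore
$$\|U(1)-u(1)\|\le CN^{O(1)}\big(N^{-M_0}+N^{M_0}\omega^{-n_0}\big).$$
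For any prescribed $M$, choosing first $M_0$ and then $n_0$ makes this $O(N^{-M})$.

*Step 4: iterations and cost.* With $A_2=A_1^2/A_0$, (6) gives
$$\|(\mathcal D-\mathcal A_j)v\|_{-1}^2\le(A_2^2-2A_2A_0+A_1^2)\|v\|_1^2=A_2^2\big(1-A_0^2/A_1^2\big)\|v\|_1^2 .$$
Apply (15) to the iteration error $E$, which vanishes at $t^-$. The norm $(\sum_i\varpi_i\|E(\hat t_i)\|_1^2)^{1/2}$ contracts by the factor $(1-A_0^2/A_1^2)^{1/2}$. The new error at $t^+$ is bounded by a constant times this norm of the preceding error. Thus $O(\log N)$ iterations per step preserve the accuracy $O(N^{-M})$.

An iteration consists of fast Fourier transforms and one linear system of fixed size for each frequency. By (3), the total cost is at most
$$C\sum_{j=1}^{J+1}\omega\big(4^{-j}\theta_j^{-1}+\log N\big)(\omega^3/h_j)^d\log^2N\le CN\omega^{3d+1}\log^4N.$$

We have made $\|\hat p_0-\tilde p\|_{L_1(\mathcal K)}$ smaller than a constant times any prescribed negative power of $N$. By (12) and Bernstein's inequality, the $\frac12$-Hölder norm of this difference is at most $CN^{O(1)}$. Interpolation between these two norms gives the stated uniform bound. $\square$

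We can now choose the parameters.

**Theorem 2.** *Assume (I). For every equation in $\mathcal F_{r,\varrho}$, Algorithm 2 has expected cost at most $CN^{1+(3d+2)\delta}$, and*
$$\big(\mathrm E\|p-\bar p_m\|^2_{L_2(\mathcal K)}\big)^{1/2}\le C(\log N)^{k+1}\Big(N^{-\frac sk}+N^{-\frac12-\frac{2s-k}{2d_*}}+N^{-\frac12-\frac sD}\Big)+Cm^{-s}. \tag{16}$$
*Consequently, for every $\varepsilon>0$, one can choose $s$ and $\delta$ so that the parameters*
$$N\asymp\gamma^{-\kappa-\varepsilon/2},\qquad h=N^{-1/d_*},\qquad m\asymp\gamma^{-1/s}$$
*give root-mean-square error at most $\gamma$ at cost $O(\gamma^{-\kappa-\varepsilon})$. If the statistical correction is omitted, the algorithm is deterministic and attains accuracy $\gamma$ at cost $O(\gamma^{-D/r-\varepsilon})$.*

**Proof.** Let $\pi_j$ be the marginal density at time $1$ of the diffusion with coefficients $c$ before $t_j$ and $\tilde c$ afterward. Put $R_j=\pi_j-\pi_{j-1}$, so that $\sum_{j=1}^{J+1}R_j=p-\tilde p$.

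Apply (10) successively to the chains defining $\Omega_j$, and use the Chapman–Kolmogorov equation. For every dyadic cube $Q$ of side $2^{-\ell}\le2^{-j}$, we obtain
$$R_j(z)=2^{k\ell}\,\mathrm E[\mathbf 1_Q(y)\,\Omega_j(z)],\qquad z\in Q. \tag{17}$$
Thus $\mathrm E\,\Xi_{j\ell}=T_{j\ell}R_j$ and $\mathrm E\hat p=\hat p_0+I_{L+1}(p-\tilde p)$. Since $2^{kL}\asymp N$, Lemma 2 and (12) bound the bias on $\mathcal K$ by $CN^{-s/k}$.

By (4), $|c-\tilde c|_0\le Ch_j^r$ on $S_j$. On $S_{J+1}$, whose length is $h^2$, we also have $|c-\tilde c|_r\le Ch^r$. By (9), the function $v\mapsto\Omega_j(y+2^{-j}v)$ therefore has $C^s$ norm at most $Ch_j^s$ for every $j$. On the cube containing $y$, it follows that
$$|T_{j\ell}\Omega_j|\le Ch_j^s\,2^{-s(\ell-j)}.$$
The final point is the sum of $X_0$ and an independent vector with density $g_\Lambda$. Hence $\mathrm P(y\in Q)\le C2^{-k\ell}$ for each fixed cube $Q$, and
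$$\mathrm E\,\Xi_{j\ell}(z)^2\le C\,2^{k\ell}h_j^{2s}\,2^{-2s(\ell-j)}. \tag{18}$$

The right side of (18) is monotone in $\ell$, so it suffices to bound it at $\ell=L$ and $\ell=j$. At $\ell=L$, it is at most $CN^{1-2s/k}$, because $2^jh_j\le2$. At $\ell=j$, it is a constant times
$$2^{kj}h_j^{2s}\le2^{kj}h^{2s}+2^{kj}(4^{-j}/N)^{2s/D}\le C\big(h^{2s-k}+N^{-2s/D}\big).$$
For the last inequality, each summand is monotone in $j$, and we check $j=0$ and $j=J+1$.

There are $O(\log^2N)$ independent means. Dividing (18) by $N$ and summing gives
$$\sup_{z\in\mathcal K}\mathrm E|\hat p(z)-p(z)|^2\le C\log^2N\,\Big(N^{-\frac{2s}k}+N^{-1-\frac{2s-k}{d_*}}+N^{-1-\frac{2s}D}\Big).$$

Tensor Chebyshev interpolation has Lebesgue constant $O(\log^kN)$. By Minkowski's inequality, it increases the largest pointwise root-mean-square error by at most this factor. By Jackson's theorem and (12), its error on $p$ itself is $O(2^{-Ls}\log^kN)$. Truncation of the Legendre series is an orthogonal projection, and its error on $p$ is $O(m^{-s})$. This proves (16).

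For each $(j,\ell)$, the samples are accumulated in an array indexed by the $O(N)$ dyadic cubes meeting $\mathcal K$. Computing these means and their values on the grid has expected cost $O(N\log^2N)$. By Remark 1, the rest of Step 3 costs $O(N\omega^{3k}\log^2N)$. Lemma 2 now gives the cost bound.

The sum in parentheses in (16) is at most $3N^{-1/\kappa+r-s}$. Taking $r-s$ and $\delta$ small proves the randomized assertion. Finally, (17) and (3) give $|p-\tilde p|\le C\sum_jh_j^s\le CN^{-s/D}\log N$. This proves the deterministic assertion with $N\asymp\gamma^{-D/r-\varepsilon/2}$. $\square$

Theorem 1 optimizes an error bound for one family of algorithms. The next result shows that the exponents of Theorem 2 are optimal among all algorithms.

**Theorem 3.** *For any initial distribution $\mu$, there is $\eta>0$ such that the following holds for all small $\gamma$. Every randomized algorithm with accuracy $\gamma$ on $\mathcal F_{r,\varrho}$ has cost at least $\eta\gamma^{-\kappa}$. Every deterministic one has cost at least $\eta\gamma^{-D/r}$. Both bounds hold even if only evaluations of $G$ and $\sigma$ are counted.*

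**Proof.** In this proof, $h$ is a small free parameter. Take $G=0$ and $\sigma=\sqrt{1+\lambda f}\,I$, with zero columns appended if necessary, where $0\le\lambda\le1$. The function $f$ will be a sum of smooth bumps with disjoint supports and amplitude $\eta_1h^r$. Their spatial scale is $h$, and they either have time scale $h^\vartheta$ or do not depend on time. For small $\eta_1$, all these equations belong to $\mathcal F_{r,\varrho}$. Denote their marginal densities by $p_{\lambda f}$.

*Step 1: reduction to a linear problem.* By Lemma 1 and (12), $p_{\lambda f}(z)$ extends to a uniformly bounded holomorphic function on $|\lambda|\le\eta h^{-s}$. Put $\mathcal Sf=\partial_\lambda p_{\lambda f}|_{\lambda=0}$. Fix an integer $n_1$ with $sn_1\ge r+D$, and take the differentiation formula with nodes $l/n_1$ that is exact on polynomials of degree $n_1$. Cauchy's estimates give
$$\Big\|\mathcal Sf-\sum_{l=0}^{n_1}b_l\,p_{lf/n_1}\Big\|_{L_2(\mathcal K)}\le Ch^{r+D}. \tag{19}$$
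An algorithm with accuracy $\gamma$ and cost $n$ thus approximates $\mathcal Sf$ with mean error $C(\gamma+h^{r+D})$, using at most $(n_1+1)n$ values of $f$ on average.

Let $\varphi$ be smooth and supported in $\mathcal K$. Write $x=(z,x')$ with $z\in\mathbb R^k$, and put $\rho_t=\mu*g_t$. Apply Itô's formula to $g_{1-t}*\varphi$, subtract the identity for $\lambda=0$, divide by $\lambda$, and let $\lambda\to0$. We obtain
$$\langle\mathcal Sf,\varphi\rangle=\frac12\int_0^1\!\!\int f(t,x)\,\rho_t(x)\,(g_{1-t}*\Delta\varphi)(z)\,dx\,dt. \tag{20}$$
In particular, $\mathcal S$ is linear.

*Step 2: averaging.* Suppose there are $M$ bumps $f_i$ with $\|\mathcal Sf_i\|_{L_2(\mathcal K)}\ge A$. Following [14], take $f=\sum_i\pm f_i$ with independent uniform signs. Each evaluation reveals at most one sign. If $(n_1+1)n\le M/4$, then with probability at least $1/2$, at least $M/2$ signs remain unrevealed. Conditionally on the algorithm's randomness and the answers, these signs are still independent and uniform.

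For vectors in a Hilbert space,
$$\mathrm E\Big\|v_0+\sum_{i\ge1}\pm v_i\Big\|\ge\Big(\frac13\sum_{i\ge1}\|v_i\|^2\Big)^{1/2}.$$
Indeed, symmetry allows us to remove $v_0$, and the fourth moment of the remaining norm is at most three times the square of its second moment. Therefore
$$n>\frac{M}{4(n_1+1)}\qquad\text{or}\qquad A\sqrt M\le C(\gamma+h^{r+D}). \tag{21}$$

*Step 3: the first two terms of (2).* Take a nonzero $\phi_0\in C_c^\infty((0,1)^k)$ and put $\phi=\partial_1^d\phi_0$. Then
$$\|g_u*\Delta\phi\|_\infty\le C(1+u)^{-(d+3)/2}. \tag{22}$$
Take $\phi_1\in C_c^\infty((0,1)^{d-k})$ with integral $1$; this factor is omitted if $k=d$. Place $\asymp h^{-d}$ disjoint cubes of side $h$, with corners $x_i=(z_i,x_i')$, in $[a,b]^d$. Set
$$\varphi_i(z)=\phi\Big(\frac{z-z_i}h\Big),\qquad f_i(x)=\eta_1h^r\varphi_i(z)\,\phi_1\Big(\frac{x'-x_i'}h\Big).$$

By (22), the part $t\le1/2$ of (20) for $f_i$ and $\varphi_i$ is $O(h^{r+d+1})$. For $t\ge1/2$, substitute $1-t=h^2u$. On the $i$th cube, $\rho_t(x)=\rho_1(x_i)+O(h+h^2u)$. Using (22) and $\frac12g_u*\Delta\phi=\partial_u(g_u*\phi)$, we get
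$$\langle\mathcal Sf_i,\varphi_i\rangle=-\eta_1h^{r+d}\big(\rho_1(x_i)\|\phi\|_{L_2}^2+O(h)\big).$$
The function $\rho_1$ has a positive minimum on $[a,b]^d$, and $\|\varphi_i\|_{L_2}\asymp h^{k/2}$. If $\vartheta\le2$, then $d_*=d$, and we may take
$$M\asymp h^{-d_*},\qquad A\asymp h^{r+d_*-k/2}. \tag{23}$$

If $\vartheta>2$, multiply each $f_i$ by each of $\asymp h^{2-\vartheta}$ disjoint nonnegative time bumps of width $h^\vartheta$ in $[1-h^2,1]$. For $0\le u\le1$,
$$\langle\phi,g_u*\Delta\phi\rangle=-\|\nabla(g_{u/2}*\phi)\|_{L_2}^2\le-\eta .$$
The same substitution shows that each resulting pairing has absolute value at least $\eta h^{r+d+\vartheta-2}$. Since now $d_*=d+\vartheta-2$, (23) holds again.

In both cases, $A\sqrt M\asymp h^{r+(d_*-k)/2}$. Choose $h$ so that this is a large constant multiple of $\gamma$. For small $\gamma$, the second alternative in (21) fails, and hence
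$$n\ge\eta\gamma^{-2d_*/(2r+d_*-k)} .$$

If $f$ depends only on $z$, the first $k$ components form a closed system. The time-independent construction with $d$ replaced by $k$ gives $M\asymp h^{-k}$ and $A\sqrt M\asymp h^r$. Thus $n\ge\eta\gamma^{-k/r}$.

*Step 4: the third term and deterministic algorithms.* Fix a nonzero $\varphi\ge0$. In $\mathbb R^k$, we have $\Delta g_u(z)>0$ when $|z|^2>ku$. The weight multiplying $f$ in (20) is therefore positive for $0<t<1$ whenever $\operatorname{dist}(z,\mathcal K)>\sqrt k$.

Choose a closed spatial cube in this region. In its product with $[1/4,3/4]$, place $M\asymp h^{-D}$ nonnegative bumps with scales $h$ in space and $h^\vartheta$ in time. For $\varrho=\infty$, use time-independent bumps instead. Each bump satisfies $\langle\mathcal Sf_i,\varphi\rangle\ge\eta h^{r+D}$. We may therefore take $A\sqrt M\asymp h^{r+D/2}$, and (21) gives
$$n\ge\eta\gamma^{-2D/(2r+D)} .$$

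Finally, run a deterministic algorithm with $n\le M/2$ on the input $f=0$. Let $f$ be the sum of the bumps whose supports it does not visit. The algorithm returns the same output for every $\lambda f$. Since $\sum_lb_l=0$, (19) gives $\|\mathcal Sf\|_{L_2(\mathcal K)}\le C(\gamma+h^{r+D})$. On the other hand, $\langle\mathcal Sf,\varphi\rangle\ge\eta h^r$. These inequalities contradict each other when $h^r$ is a large constant multiple of a small $\gamma$. Hence $n\ge\eta\gamma^{-D/r}$. $\square$

## 5. Examples

We compare the proved exponents for $k=1$, the case considered in [1]. No numerical experiments are reported.

**Example 1.** For autonomous equations, $\kappa=2d/(2r+d-1)$. For $d=1$, the deterministic algorithm already has the optimal exponent $1/r$. For $d\ge2$, we have $\kappa<d/r$, so randomization is necessary to attain the optimal exponent.

**Example 2.** For equal smoothness in time and space, $\varrho=r$,
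$$\kappa=\begin{cases}\dfrac{2d}{2r+d-1},&2r\le d+1,\\[2ex]\dfrac{2(d+1)}{2r+d+1},&2r\ge d+1.\end{cases}$$
In the first range, the cost is determined by the diffusion coefficient near the final time. In the second, it is determined by integration over the whole time interval.

**Table 1.** Exponents of $1/\gamma$ in the cost for $k=1$ and $r=2$.

| Method | $d=1$ | $d=3$ | $d=10$ |
|---|---|---|---|
| Theorem 1 with $q=2$ | 10/3 | 10/3 | 10/3 |
| Sample size in [3] with exact samples | 5/2 | 5/2 | 5/2 |
| Unbiased estimate of one density value | 2 | 2 | 2 |
| Optimal deterministic, $\varrho=2$ | 1 | 2 | 11/2 |
| **Optimal randomized, $\varrho=2$** | **2/3** | **1** | **20/13** |
| **Optimal randomized, autonomous** | **1/2** | **1** | **20/13** |

## 6. Conclusions

For uniformly elliptic SDEs in the class $\mathcal F_{r,\varrho}$ with an initial distribution satisfying (I), the optimal cost exponent for a marginal density of any dimension is given by (2). A Legendre projection estimate attains it up to an arbitrarily small $\varepsilon$, with all arithmetic operations counted. For one-dimensional marginals, this replaces the conditionally optimal exponent of [1], which exceeds $2$, by an exponent below $2$ that no algorithm can improve.

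The upper and lower bounds differ by the factor $\gamma^{-\varepsilon}$. The constants depend on $\varepsilon$ and the dimension, and rounding errors are not analyzed. Degenerate diffusion and unbounded coefficients, which occur in the test equations of [1], are not covered.

## References

1. Averina, T. Conditional optimization of algorithms for estimating distributions of solutions to stochastic differential equations. *Mathematics* **2024**, *12*, 586.
2. Chentsov, N.N. *Statistical Decision Rules and Optimal Inference*; AMS: Providence, RI, USA, 1982.
3. Averina, T.; Rybakov, K. Analysis and conditional optimization of projection estimates for distribution of random variable using Legendre polynomials. *Algorithms* **2025**, *18*, 466.
4. Giles, M.B.; Nagapetyan, T.; Ritter, K. Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA J. Uncertain. Quantif.* **2015**, *3*, 267–295.
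5. Bayer, C.; Ben Hammouda, C.; Tempone, R. Numerical smoothing and hierarchical approximations for efficient option pricing and density estimation. arXiv:2003.05708.
6. Wagner, W. Unbiased Monte Carlo estimators for functionals of weak solutions of stochastic differential equations. *Stoch. Stoch. Rep.* **1989**, *28*, 1–20.
7. Bally, V.; Kohatsu-Higa, A. A probabilistic interpretation of the parametrix method. *Ann. Appl. Probab.* **2015**, *25*, 3095–3138.
8. Andersson, P.; Kohatsu-Higa, A. Unbiased simulation of stochastic differential equations using parametrix expansions. *Bernoulli* **2017**, *23*, 2028–2057.
9. Blanchet, J.; Jin, J.; Liu, H. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330, 2026.
10. Belomestny, D.; Häfner, S.; Nagapetyan, T.; Urusov, M. Variance reduction for discretised diffusions via regression. arXiv:1510.03141.
11. Petras, K.; Ritter, K. On the complexity of parabolic initial value problems with variable drift. *Dagstuhl Seminar Proceedings* **2005**, *4401*, 1–24.
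12. Müller-Gronbach, T.; Ritter, K.; Yaroslavtseva, L. On the complexity of computing quadrature formulas for marginal distributions of SDEs. *J. Complexity* **2015**, *31*, 110–145.
13. Heinrich, S.; Sindambiwe, E. Monte Carlo complexity of parametric integration. *J. Complexity* **1999**, *15*, 317–341.
14. Bakhvalov, N.S. On the approximate calculation of multiple integrals. *J. Complexity* **2015**, *31*, 502–516 (Russian original 1959).
15. Friedman, A. *Partial Differential Equations of Parabolic Type*; Prentice-Hall: Englewood Cliffs, NJ, USA, 1964.
16. Friedman, A. *Stochastic Differential Equations and Applications*, Vol. 1; Academic Press: New York, NY, USA, 1975.
17. von zur Gathen, J.; Gerhard, J. *Modern Computer Algebra*, 3rd ed.; Cambridge University Press: Cambridge, UK, 2013.
18. Bostan, A.; Salvy, B.; Schost, É. Fast conversion algorithms for orthogonal polynomials. *Linear Algebra Appl.* **2010**, *432*, 249–258.
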